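# Relative Critic Error Below One Suffices for Sample-Efficient Reinforcement Learning with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning with a linear critic require a small additive approximation error. With $d$ features and horizon $H$, an error of order $\sqrt{H/d}$ already makes learning exponentially hard. A single step of decision-aware actor-critic needs much less: it improves the policy whenever the critic's *relative* error is below one. We show that a distribution-free form of this condition suffices to learn a globally near-optimal policy. Suppose that for every mixed policy, some linear critic predicts differences of action values up to a relative error $\rho<1$. We give an algorithm that uses resets to visited states and finds an $\varepsilon$-optimal policy. Its sample complexity is polynomial in $d$, $H$, the number of actions, $1/\varepsilon$ and $1/(1-\rho)$. It needs no coverage assumption, and the additive error of the best critic may be a constant. The threshold at one is exact, and polynomial dependence on $1/(1-\rho)$ is necessary. The proof shows that the condition limits how many decision-relevant regions an agent can reach, and that the signs of inaccurate critics determine accurate values.

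## 1 Introduction

Actor-critic methods for reinforcement learning (RL) improve a policy using a learned model of its action values. In a large Markov decision process (MDP) this model is misspecified, so one needs to know how wrong it may be. The usual answer concerns additive error. If linear features approximate the action values of every policy, efficient learning is possible, with a final error that is $\sqrt d\,\mathrm{poly}(H)$ times the approximation error [2, 3, 4]. This amplification is unavoidable: additive error of order $\sqrt{H/d}$ can force $2^{\Omega(H)}$ samples, even with a generative model [5].

Decision-aware RL asks that the critic be accurate only where accuracy affects decisions. Vaswani et al. [1] derive a joint objective for the actor and the critic. For a tabular actor, they show that it certifies improvement exactly when the critic's relative error is below one. This permits a very inaccurate critic, but it concerns one step, and their convergence guarantee reaches only a neighbourhood of a stationary point. We ask whether features that always admit such a critic are enough to solve the MDP, including its exploration problem. Our contributions are as follows.

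**A relative error condition**: In Sec. 2, we require a relative error of at most $\rho<1$ for every mixed policy and every weighting of states and actions. For $\rho=0$ this includes linear $Q^\pi$-realizability. For $\rho=1$ it holds in every MDP.

**An algorithm that recovers values from signs**: Backing up a critic that is wrong by a constant factor can lose that factor at every stage. In Sec. 3, we avoid this by locating the weight at which a mixture of two policies is indifferent between two actions.

**Theoretical guarantees**: In Sec. 4.1, we prove that only polynomially many disjoint sets of decision-relevant states can be reached. Coverage is thus a consequence of our condition. In Sec. 4.2, we deduce polynomial sample complexity for every $\rho<1$.

**Examples and a lower bound**: In Sec. 5, we give examples with constant additive error, and show that $\Omega((1-\rho)^{-1/4})$ samples are necessary even with three features and two actions.

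## 2 Problem Formulation

We consider an episodic MDP with finite, disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$ and $A$ actions. The initial state is drawn from $\mu_0$ on $\mathcal S_1$. Action $a$ in $s\in\mathcal S_h$ yields a nonnegative reward with mean $r(s,a)$ and a next state drawn from $P_{s,a}$ on $\mathcal S_{h+1}$. The episode ends after stage $H$. The total reward on any trajectory, from any state, is at most one. For a signed measure $\nu$ and a function $g$, we write $\nu g=\sum_s\nu(s)g(s)$.

A *mixed policy* is a distribution over deterministic Markov policies. Its value functions $V^\pi$ and $Q^\pi$ are the corresponding averages. Stochastic Markov policies are the product distributions. A policy is $\varepsilon$-optimal if $\mu_0V^\pi\ge\mu_0V^*-\varepsilon$.

**Access model:** The learner has *resets* [3, 6]. One sample is either a draw from $\mu_0$, or a reward and next state for any action at a previously seen state. On seeing $s$, the learner sees features $x(s,a)\in\mathbb R^d$ for all $a$, with $\|x(s,a)\|_2\le1$.

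**Relative error:** A *comparison* is a triple $z=(s,a,b)$. Its gap and its feature vector are
$$D^\pi(z)=Q^\pi(s,a)-Q^\pi(s,b),\qquad y(z)=x(s,a)-x(s,b).$$

**Assumption 1.** There are known $\rho\in[0,1)$, $\zeta\ge0$ and $B\ge1$ with the following property. For every mixed policy $\pi$ and stage $h$, some $\omega_h^\pi$ with $\|\omega_h^\pi\|_2\le B$ satisfies
$$|\langle y(z),\omega_h^\pi\rangle-D^\pi(z)|\le\rho\,|D^\pi(z)|+\zeta\qquad\text{for all comparisons $z$ at stage $h$.}\tag{1}$$

We write $\kappa=1/(1-\rho)$. The main case is $\zeta=0$, and the additive term shows that the result is stable. Our proofs use only mixtures of two deterministic policies. When $\rho=0$, the condition for mixtures follows from the condition for deterministic policies by averaging.

For the entropy mirror map, the squared norm in the improvement condition of [1, Prop. 2] is a state-weighted variance over actions. Since
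$$\mathrm{Var}_{a\sim p}[q(a)]=\tfrac12\sum_{a,b}p(a)p(b)\,(q(a)-q(b))^2,$$
this is a weighted sum of squares over comparisons. Their condition divides the error by the norm of the critic, whereas we divide by the norm of the target. After optimal rescaling of the critic, both ratios equal the sine of the angle between the two. Assumption 1 is the version of their condition that holds for all weights.

**Proposition 1.** *Fix $\pi$ and $h$, and let $\zeta=0$. A vector of norm at most $B$ satisfying (1) exists if and only if, for every distribution $w$ on the comparisons at stage $h$, some $\omega$ with $\|\omega\|_2\le B$ satisfies*
$$\mathbb E_w\big[(\langle y,\omega\rangle-D^\pi)^2\big]\le\rho^2\,\mathbb E_w\big[(D^\pi)^2\big].$$

Assumption 1 does not allow the usual extrapolation from a small core set. There are $e^{\Omega(\rho^2d)}$ unit vectors $v_i$ with pairwise inner products at most $\rho/2$ in absolute value. With $y_i=(1,v_i)/\sqrt2$, the gap pattern "$+1$ at $j$ and $-1$ elsewhere" has relative error at most $\rho$ for every $j$. Hence, exponentially many exact evaluations need not determine the sign of the next gap.

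## 3 Methodology

We show how to recover gaps from signs in Sec. 3.1, and build the algorithm in Sec. 3.2. Its parameters are listed in App. A.

Increasing $\zeta$ preserves Assumption 1, so we take $\zeta\in(0,1]$. Let $\mathcal W$ be a $\zeta/2$-net of the ball of radius $B$, with $|\mathcal W|\le(1+4B/\zeta)^d$. We round every $\omega^\pi_h$ to $\mathcal W$. For $t\ge0$, (1) then gives
$$D^\pi(z)\le t\ \Rightarrow\ \langle y(z),\omega^\pi_h\rangle\le2t+2\zeta,\qquad D^\pi(z)\ge t\ \Rightarrow\ \langle y(z),\omega^\pi_h\rangle\ge t/\kappa-2\zeta.\tag{2}$$
Swapping $a$ and $b$ gives the corresponding bounds on absolute values.

### 3.1 Recovering gaps from signs

Suppose an unknown policy $\pi$ prefers $a$ to $b$, while a policy $\sigma$ that we can run prefers $b$ by a margin $c$. The mixture with weights proportional to $(1,v)$ on $(\pi,\sigma)$ is indifferent when $D^\pi(z)=vc$. Rollouts measure $c$, and the signs of critics locate $v$.

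**Proposition 2.** *Let $\pi,\sigma$ be deterministic policies, $c_0\in(0,1]$ and $U=\{\zeta,2\zeta,\dots,\lceil1/(c_0\zeta)\rceil\zeta\}$. For each stage there are vectors $(\omega_v)_{v\in U}$ in $\mathcal W$ such that every comparison $z$ at that stage with $c:=-D^\sigma(z)\ge c_0$ satisfies*
$$\Big|\,c\,\zeta\cdot\#\{v\in U:\langle y(z),\omega_v\rangle>0\}-D^\pi(z)_+\Big|\le7\kappa\zeta/c_0 .$$

The multiplicative error has disappeared. To use this, we need *reference policies* $\sigma$ that distinguish the actions under consideration.

### 3.2 The algorithm

The algorithm stores deterministic reference policies $\sigma_1,\dots,\sigma_n$. For each stage it also stores a list $\mathcal T_h$ of *ties*, which are comparisons on which all references are nearly indifferent.

**Menus:** Let $\Sigma_h=(\theta/B)^2I+\sum_{z\in\mathcal T_h}y(z)y(z)^\top$. At $s\in\mathcal S_h$, scan the actions in a fixed order. Keep an action if its feature vector is at $\Sigma_h^{-1}$-distance more than one from those of all actions already kept. The kept actions form the *menu* $\mathcal A(s)$. Let $\tilde\pi$ be a deterministic policy that is optimal, from every state, among policies using menu actions. Write $\tilde V,\tilde Q,\tilde D$ for its values and gaps.

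**Inspections:** Inspecting $s$ produces a *default action* $b$. If $|\mathcal A(s)|=1$, the default is the only menu action. Otherwise, use rollouts to obtain estimates $q_i(a)$ of $Q^{\sigma_i}(s,a)$ to accuracy $\zeta$.

- If distinct $a,a'\in\mathcal A(s)$ have $|q_i(a)-q_i(a')|\le\theta_0$ for every $i$, raise an *alarm* at $(s,a,a')$. This always happens when $n=0$.
- Otherwise, let $b$ maximize $\sum_iq_i$ over $\mathcal A(s)$. For each other menu action $a$, let $\hat c(a)=\max_i[q_i(b)-q_i(a)]$, attained at $i(a)$.

**Hypotheses:** A hypothesis $f\in\mathcal F$ consists of vectors $\omega_h$ and $\omega_{h,i,v}$ in $\mathcal W$, for $h\le H$, $i\le n$ and $v\in U$. Its policy is $\pi_f(s)=\arg\max_{a\in\mathcal A(s)}\langle x(s,a),\omega_h\rangle$, with a fixed tie-breaking rule. At an inspected state, put $a=\pi_f(s)$. The *bonus* of $f$ is zero if $a=b$, and otherwise is
$$\beta_f=\min\Big\{1,\ \hat c(a)\,\zeta\cdot\#\{v\in U:\langle y(s,a,b),\omega_{h,i(a),v}\rangle>0\}\Big\}.$$

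A *default rollout* inspects each state it visits and takes the default action. Let $V_f(s)$ be the expected sum of rewards and bonuses on a default rollout from $s$. App. C.2 specifies how alarms enter this expectation. Define the residual
$$e_f(s)=V_f(s)-r(s,\pi_f(s))-P_{s,\pi_f(s)}V_f.$$
Default rollouts do not depend on $f$. Hence, one set of them, started at $s$ and after each action at $s$, estimates $e_f(s)$ for all hypotheses.

> **Algorithm 1:** $\mathrm{Plan}(\mu)$
>
> 1. For every $f$, compute an estimate $\hat v_f$ of $\mu V_f$ to accuracy $u$. Mark all hypotheses active.
> 2. For $t=1,\dots,T$:
>    - Let $f_t$ be the active hypothesis with the largest $\hat v_f$.
>    - Run $\pi_{f_t}$ from $\mu$ for $M$ episodes. If the mean return is at least $\hat v_{f_t}-16Hu$, return $\pi_{f_t}$.
>    - At every state of these episodes, estimate $e_f$ to accuracy $u$ for all $f$. Deactivate $f$ if any of its estimates exceeds $2u$.

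> **Algorithm 2:** Learning with relative critic error
>
> 1. Start with no references and no ties.
> 2. Recompute the menus. Whenever an alarm is raised in a later line, store its comparison as a tie and return to this line.
> 3. For each stored tie $z=(s,a,b)$:
>    - Set $\pi=\mathrm{Plan}(\frac12P_{s,a}+\frac12P_{s,b})$. If $s\in\mathcal S_H$, take any $\pi_f$.
>    - Estimate $D^\pi(z)$ to accuracy $\theta/2$. If the estimate exceeds $\theta$ in absolute value, add $\pi$ to the references, erase all ties and go to Line 2.
> 4. Return $\mathrm{Plan}(\mu_0)$.

Each reference is stored with its matrices $\Sigma_h$ and is computed from features alone. The nesting depth of the simulations is therefore constant.

Three ingredients come from earlier work. Writing an optimal value as a return plus a sum of gaps is the performance difference identity [7]. Algorithm 1 follows the optimistic elimination scheme of Mhammedi et al. [6], which assumes a realizable value class and coverability. Restarting at a new feature direction, and analyzing a coupled run that never restarts, follows Yin et al. [3].

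## 4 Theoretical Guarantees

We first bound the amount of exploration that can be needed (Sec. 4.1), and then analyze the two algorithms (Sec. 4.2).

### 4.1 Relative error below one limits what can be reached

Define the *spread* of a state under $\sigma$ by $\mathrm{sp}^\sigma(s)=\max_{a,b}D^\sigma(s,a,b)$. For $\alpha\in(0,1]$, let
$$N(\alpha)=4\cdot10^5\,\kappa^2d^4A^2H^6/\alpha^3.$$

**Proposition 3.** *Suppose Assumption 1 holds with $\zeta\le1/N(\alpha)$. Let $\sigma$ be a deterministic policy, and let $\mu$ be a distribution on a stage $h_0\le k$. Suppose that $E_1,\dots,E_N\subseteq\mathcal S_k$ are disjoint, and that policies $\pi_1,\dots,\pi_N$ started from $\mu$ satisfy*
$$\mathbb E^{\pi_j}\big[\mathrm{sp}^\sigma(s_k)\,\mathbf 1\{s_k\in E_j\}\big]\ge\alpha\qquad\text{for every }j.$$
*Then $N<N(\alpha)$.*

A deterministic tree shows the mechanism. If many branching states had preferences that could be reversed independently, no $d$-dimensional critic could follow all their signs. At most branching states, therefore, the worse action must cost more than everything that can be lost after the better one. These costs add up over the tree, and the total reward is bounded. The proof extends this argument to overlapping stochastic transitions by an induction over signed measures.

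Weisz et al. [8] show that a linearly $Q^\pi$-realizable MDP becomes a linear MDP after states with small gaps are skipped. No such reduction is available here, since the gaps can have arbitrarily large rank. Prop. 3 instead supplies the counting property for which coverability is normally assumed [6, 9].

### 4.2 Sample complexity of Algorithm 2

**Proposition 4.** *Suppose Assumption 1 holds, use the parameters of App. A, and let $n\le Hm$. With probability at least $1-\delta'$, all inspections in $\mathrm{Plan}(\mu)$ are accurate, and the call either raises an alarm or returns a menu policy $\pi$ with $\mu V^\pi\ge\mu\tilde V-\theta/4$. It uses $\mathrm{poly}(d,A,H,\kappa,1/\varepsilon,\log B,\log(1/\delta'))$ samples.*

**Theorem 5.** *For every $\rho\in[0,1)$ and $\varepsilon,\delta\in(0,1)$, there is $\zeta_0=1/\mathrm{poly}(d,A,H,\kappa,1/\varepsilon,\log B)$ with the following property. If Assumption 1 holds with $\zeta\le\zeta_0$, then with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal deterministic policy using*
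$$\mathrm{poly}\Big(d,\ A,\ H,\ \frac1{1-\rho},\ \frac1\varepsilon,\ \log B,\ \log\frac1\delta\Big)$$
*samples. The degrees of both polynomials are absolute constants.*

The relative error affects the number of samples but creates no error floor. There is no dependence on the number of states, a minimum gap or a distribution mismatch coefficient.

Results for linear $Q^\pi$-realizability allow only small additive error [2, 3, 4, 8, 10, 11]. Several of them are stronger than Theorem 5 in other respects, because they avoid resets or run in polynomial time. Policy gradient bounds [12] include an approximation error term and a mismatch coefficient. Guarantees based on policy completeness or weak learning [7, 13] assume an exploratory distribution, and policy class assumptions alone can leave exponential sample complexity [5, 14].

Multiplicative misspecification has been studied in linear bandits [15, 16]. There the error is measured against the gap to the best arm, and the tolerated level shrinks with $d$. Ordering-based conditions [17] allow large approximation error in bandits. To our knowledge, Theorem 5 is the first polynomial bound for MDPs without coverage that allows a constant relative error, even with a generative model.

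## 5 Instantiating the relative error condition

### 5.1 Examples

**Approximately linear action values:** If every $Q^\pi$ is within $\zeta/2$ of a linear function plus an arbitrary function of the state, Assumption 1 holds with $\rho=0$.

**Unreliable actuators:** Start from a linear MDP. At state $s$, execute the chosen action with an unknown probability $\chi(s)\in[1/\kappa,1]$. Otherwise, apply an arbitrary reward and transition that do not depend on the action. Then $D^\pi(z)=\chi(s)\langle y(z),w^\pi_h\rangle$ for some $w^\pi_h$, and $w_h^\pi/\kappa$ satisfies (1). The additive error need not be small. If two states share features and have $\chi=1$ and $\chi=1/2$, every linear critic errs by at least a quarter of the larger gap.

**Stable preferences:** Suppose there are two actions, and at each state one of them is better by an amount in $[g(s),\kappa g(s)]$ under every policy. A single feature, equal to $g(s)$ on the better action, then suffices, whatever the dynamics are. Such states can be added to the previous example at the cost of one dimension. The learner is not told which states are of which kind.

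### 5.2 The threshold at one

At $\rho=1$, the zero critic satisfies (1) in every MDP. The next proposition quantifies the approach to this limit.

**Proposition 6.** *For every $H$ there is a family of deterministic MDPs with $d=3$ and $A=2$ that satisfies Assumption 1 with $\zeta=0$, $B=1$ and $\kappa=12^{H+1}$. Any algorithm that returns a $1/8$-optimal policy with probability at least $1/2$ on this family needs at least $2^{H-1}-4\ge\kappa^{1/4}/4-4$ samples, even with a generative model.*

In this family, some linear critic orders the actions correctly for each policy. Order preservation alone is therefore insufficient for efficient learning in MDPs.

## 6 Discussion

We showed that the threshold for one step of decision-aware policy improvement, imposed uniformly, is also the threshold for learning a near-optimal policy with polynomially many samples. The result is statistical: Algorithm 1 searches an exponentially large hypothesis class, and we have not optimized the polynomial. Whether polynomial running time is possible, and whether resets can be removed, remain open. Mixtures enter only through Prop. 2, and we do not know whether (1) for Markov policies alone is enough.

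---

# Supplementary material

## Organization of the Appendix

- A. Parameters
- B. Proofs for Secs. 2 and 3
- C. Proofs for Sec. 4
- D. Proof for Sec. 5

## A Parameters

Let $m=\lceil Cd\log(2\kappa dHB/\varepsilon)\rceil$, and set
$$\theta=\frac{\varepsilon}{12\kappa H\sqrt m},\quad\theta_0=\frac{\theta}{12\kappa\sqrt m},\quad c_0=\frac{\theta_0}{2Hm},\quad u=\frac{\theta}{80H},\quad p=\frac{2u}{H^2m}.$$
The absolute constant $C$ is large enough that
$$2^m>(1+4mB^2/\theta_0^2)^d.\tag{3}$$
Further, set
$$N_0=\lceil N(pc_0)\rceil,\qquad\zeta_0=1/N_0,\qquad T=H^2mN_0,\qquad\delta'=\frac{\delta}{2(Hm)^3}.$$
The algorithms run with $\zeta=\zeta_0$. In particular, $\zeta\le uc_0/(100\kappa H)$, which we use to absorb lower-order terms. Finally,
$$M=\big\lceil(N_0/p+u^{-2})\log(12T|\mathcal F|/\delta')\big\rceil.$$
Since $\log|\mathcal F|=H(1+n|U|)\log|\mathcal W|$, the value of $M$ is polynomial when $n\le Hm$.

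## B Proofs for Secs. 2 and 3

**Proof of Proposition 1.** The function $\mathbb E_w[(\langle y,\omega\rangle-D^\pi)^2-\rho^2(D^\pi)^2]$ is continuous, convex in $\omega$ and linear in $w$. Both domains are compact and convex. The two conditions state that its min-max and its max-min, respectively, are nonpositive. These values are equal by the minimax theorem. ∎

**Proof of Proposition 2.** Let $\omega_v$ be the critic of the mixture with weights $1/(1+v)$ on $\pi$ and $v/(1+v)$ on $\sigma$. The gap of this mixture at $z$ is $(D^\pi(z)-vc)/(1+v)$, and $1+v\le3/c_0$.

Put $\xi=6\kappa\zeta/c_0$. By (2), $\langle y(z),\omega_v\rangle$ is positive when $vc<D^\pi(z)-\xi$ and negative when $vc>D^\pi(z)+\xi$. The points $vc$ have spacing $c\zeta\le\zeta$, and the largest is at least $1\ge D^\pi(z)$. Hence, $c\zeta$ times the number of positive signs lies in $[D^\pi(z)_+-\xi-\zeta,\ D^\pi(z)_++\xi]$. ∎

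## C Proofs for Sec. 4

### C.1 Proof of Proposition 3

Let $\Gamma=20\kappa d$, and fix a deterministic policy $\pi_0$. For a set of states $R$, let $\Pi(R)$ be the set of deterministic policies that agree with $\pi_0$ outside $R$. Call $R$ *$\eta$-rigid* if, for every comparison $z$ and every $\psi\in\Pi(R)$,
$$D^{\pi_0}(z)\le\eta/\Gamma\quad\Longrightarrow\quad D^\psi(z)\le\eta.$$

**Lemma 7.** *Let $\eta\le1$ and $\zeta\le\eta/\Gamma$. If every state belongs to at most $K\ge1$ sets of a finite family $(R_i)$, then at most $9d^2H^2K\Gamma/\eta$ of the sets fail to be $\eta$-rigid.*

*Proof.* Put $t=\eta/\Gamma$. If the claim fails, there are $L>9d^2HK/t$ sets with violations $(z_i,\psi_i)$ at a common stage $h$. Write $z_i=(s_i,a_i,b_i)$.

Consider the four processes that start with $a_i$ or $b_i$ at $s_i$, and then follow $\psi_i$ or $\pi_0$. Let $p_{il}$ be the sum of their probabilities of visiting $R_l$ after stage $h$. A trajectory meets at most $HK$ sets, so $\sum_lp_{il}\le4HK$. For a uniformly random set $I$ of $d+1$ of the $L$ indices,
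$$\mathbb E\sum_{i,l\in I,\ i\ne l}p_{il}\le\frac{d(d+1)\cdot4HK}{L-1}\le t.$$
Fix an $I$ for which the sum is at most $t$.

There is a linear dependence $\sum_{i\in I}\lambda_iy(z_i)=0$. Scale it so that $\max_i|\lambda_i|=\max_i\lambda_i=1$. For each $i$ with $\lambda_i>0$, let $\psi$ equal $\psi_i$ on $R_i\setminus\bigcup_{l\in I\setminus\{i\}}R_l$. Let $\psi=\pi_0$ elsewhere.

Outside $\bigcup_{l\in I\setminus\{i\}}R_l$, the policy $\psi$ agrees with $\psi_i$ if $\lambda_i>0$, and with $\pi_0$ otherwise. Returns lie in $[0,1]$, so coupling trajectories until they enter this union gives
$$D^\psi(z_i)\ge\eta-t\ge\eta/2\quad(\lambda_i>0),\qquad D^\psi(z_i)\le2t\quad(\lambda_i\le0).$$
By (2), $\langle y(z_i),\omega_h^\psi\rangle$ is at least $10dt-2t$ in the first case and at most $6t$ in the second. Therefore
$$0=\sum_{i\in I}\lambda_i\langle y(z_i),\omega_h^\psi\rangle\ge10dt-2t-6dt>0,$$
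a contradiction. ∎

**Proof of Proposition 3.** Suppose that $N\ge N(\alpha)$. Let $\pi_0$ follow $\sigma$ after stage $k$. At stages $k,k-1,\dots,1$, define it to be greedy with respect to its own action values. At these stages, put
$$c(s,a)=V^{\pi_0}(s)-Q^{\pi_0}(s,a)\ge0,\qquad\bar c(s)=\max_ac(s,a).$$
On $\mathcal S_k$ we have $\bar c=\mathrm{sp}^\sigma$. Set $\tau=\alpha/H$, $q=\lceil3/\tau\rceil\le4/\tau$ and $K=Aq$.

*Step 1: Where each target requires a deviation.* For each $j$, we define a function $g_j\ge0$ and a set $R_j$ backwards from stage $k$ to stage $h_0$. At stage $k$, let $g_j=\bar c\,\mathbf 1_{E_j}$ and $R_j\cap\mathcal S_k=E_j$. At an earlier state $s$, check whether
$$\max_aP_{s,a}g_j-P_{s,\pi_0(s)}g_j\ge\tau.$$
If so, put $s$ in $R_j$ and set $g_j(s)=\max_aP_{s,a}g_j$. Otherwise, set $g_j(s)=P_{s,\pi_0(s)}g_j$.

In both cases $g_j(s)\ge P_{s,a}g_j-\tau$ for all $a$. Following $\pi_j$ gives $\mu g_j\ge\alpha-(H-1)\tau=\tau$.

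*Step 2: Batches with small overlap.* While at least $q$ indices remain, we remove a batch $\mathcal J$ of $q$ indices. With it we choose a distribution $\nu_{\mathcal J}$ on one stage, such that $\nu_{\mathcal J}g_j\ge\tau$ for all $j\in\mathcal J$.

- If no state belongs to more than $K$ of the remaining sets $R_j$, take any $q$ remaining indices and $\nu_{\mathcal J}=\mu$.
- Otherwise, take such a state $s$ at the latest possible stage. This stage precedes $k$, because the $E_j$ are disjoint. Each $j$ with $s\in R_j$ has an action with $P_{s,a}g_j\ge\tau$. Choose $q$ remaining indices that share an action $a$, and let $\nu_{\mathcal J}=P_{s,a}$.

The *region* of the batch is the part of $\bigcup_{j\in\mathcal J}R_j$ at or after the stage of $\nu_{\mathcal J}$. When a state first enters a region, it belongs to at most $K$ of the sets $R_j$ that remained before that batch was removed. Hence, every state belongs to at most $K$ regions.

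Let $\eta_1=\tau/3$ and $\eta_2=\eta_1/(\Gamma AH)$. We have $\zeta\le1/N(\alpha)\le\eta_2/\Gamma$. Put $X=d^2\Gamma^2A^2H^3/\tau^2$. By Lemma 7, at most $18d^2H^2K\Gamma/\eta_2\le216X$ regions fail to be rigid at one of the two scales. There are $\lfloor N/q\rfloor\ge250X-1$ batches. We can therefore fix a batch $\mathcal J$ whose region $R$ is both $\eta_1$-rigid and $\eta_2$-rigid. Let $h_1$ be the stage of $\nu_{\mathcal J}$.

*Step 3: States of the region have a costly action.* Let $s\in R$ precede stage $k$, and choose $j\in\mathcal J$ with $s\in R_j$. Let $\psi$ take the maximizing actions of Step 1 on $R_j$ at stages $h_1,\dots,k-1$, and follow $\pi_0$ elsewhere. Let $\psi'$ differ from $\psi$ only by taking a costliest action on $E_j$. Both policies are in $\Pi(R)$, and $V^\psi-V^{\psi'}=g_j$ at stages $h_1,\dots,k$.

For the maximizing action $a$ at $s$, the comparison $z=(s,a,\pi_0(s))$ thus satisfies $D^\psi(z)-D^{\psi'}(z)\ge\tau=3\eta_1$. If $\bar c(s)\le\eta_1/\Gamma$, rigidity applied to $z$ and to its reverse would bound both gaps by $\eta_1$ in absolute value, which is impossible. Hence $\bar c(s)>\eta_1/\Gamma$, and so
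$$A\eta_2\le\bar c(s)/H.\tag{4}$$

*Step 4: Reachable targets are bounded by payable cost.* For a signed measure $\nu$ on $\mathcal S_h$, with $h_1\le h\le k$, define
$$\Lambda(\nu)=\sum_{j\in\mathcal J}(\nu g_j)_+,\qquad W(\nu)=\max_{\psi\in\Pi(R)}\nu(V^{\pi_0}-V^\psi)\ge0.$$
We prove by backward induction that, for all such $\nu$,
$$\Lambda(\nu)\le(1+1/H)^{k-h}\,W(\nu).\tag{5}$$
Let $G=\{s\in R\cap\mathcal S_h:\nu(s)>0\}$. Let $a(s)$ be a costliest action for $s\in G$, and let $a(s)=\pi_0(s)$ otherwise.

If $h=k$, disjointness of the $E_j$ gives $\Lambda(\nu)\le\sum_{s\in G}\nu(s)\bar c(s)$. Playing $a(\cdot)$ at stage $k$ shows that this is at most $W(\nu)$.

Now let $h<k$. Put $\phi=(1+1/H)^{k-h-1}$ and $\nu'=\sum_s\nu(s)P_{s,a(s)}$. For $s\in G$, order the actions $a_1,\dots,a_A$ by increasing cost, with $a_A=a(s)$, and put $\nu_{s,i}=P_{s,a_i}-P_{s,a_{i+1}}$. Telescoping gives
$$g_j(s)\le\max_aP_{s,a}g_j\le P_{s,a(s)}g_j+\sum_{i<A}(\nu_{s,i}g_j)_+.$$
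For $s\notin G$ and $j\in\mathcal J$, we have $\nu(s)g_j(s)\le\nu(s)P_{s,a(s)}g_j$. Indeed, equality holds if $s\notin R$. Otherwise $\nu(s)\le0$, while $g_j(s)\ge P_{s,\pi_0(s)}g_j$. Summing over $s$, taking positive parts and summing over $j$ gives
$$\Lambda(\nu)\le\Lambda(\nu')+\sum_{s\in G}\nu(s)\sum_{i<A}\Lambda(\nu_{s,i}).\tag{6}$$

The comparison $z=(s,a_{i+1},a_i)$ has $D^{\pi_0}(z)\le0$. By $\eta_2$-rigidity, every $\psi\in\Pi(R)$ satisfies
$$\nu_{s,i}(V^{\pi_0}-V^\psi)=D^\psi(z)-D^{\pi_0}(z)\le\eta_2+c(s,a_{i+1})-c(s,a_i).$$
Together with (4), this gives $\sum_{i<A}W(\nu_{s,i})\le(1+1/H)\,\bar c(s)$. Applying the induction hypothesis in (6),
$$\Lambda(\nu)\le\phi\,(1+1/H)\Big[W(\nu')+\sum_{s\in G}\nu(s)\bar c(s)\Big].$$
The bracket equals $\nu(V^{\pi_0}-V^\psi)$ for the policy $\psi\in\Pi(R)$ that plays $a(\cdot)$ at stage $h$ and then follows a maximizer for $W(\nu')$. It is therefore at most $W(\nu)$, which proves (5).

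Finally, $\nu_{\mathcal J}$ is a probability distribution, so $W(\nu_{\mathcal J})\le1$. We obtain
$$3\le q\tau\le\Lambda(\nu_{\mathcal J})\le(1+1/H)^H<3,$$
a contradiction. ∎

### C.2 Proof of Proposition 4

*An idealized run.* Call an inspection *accurate* if all its estimates are within $\zeta$. In the idealized run, an inspection that is inaccurate or raises an alarm does not interrupt the call. It returns the default $\tilde\pi(s)$ and bonus zero for every hypothesis. We define $V_f$ using idealized default rollouts. Thus $V_f$ and $e_f$ are fixed functions during the call, with $0\le V_f\le H+1$ and $e_f\le2H$. The real and idealized runs coincide up to the first alarm or inaccurate inspection.

*One hypothesis is nearly exact.* Let $f^*$ consist of the critics $\omega_h^{\tilde\pi}$ and the vectors given by Prop. 2 for the pairs $(\tilde\pi,\sigma_i)$. By (2), its action $a=\pi_{f^*}(s)$ satisfies
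$$0\le\tilde V(s)-\tilde Q(s,a)\le2\kappa\zeta.\tag{7}$$
We claim that every idealized inspection satisfies
$$\big|\beta_{f^*}-(\tilde V(s)-\tilde Q(s,b))\big|\le\iota:=13\kappa\zeta/c_0.\tag{8}$$
This is immediate if the inspection is inaccurate or raises an alarm. It follows from (7) if $a=b$.

In the remaining case, the numbers $q_i(b)-q_i(a)$ have a nonnegative sum, and one of them exceeds $\theta_0$ in absolute value. Their maximum $\hat c(a)$ is therefore at least $\theta_0/n\ge2c_0$. The true margin $c=D^{\sigma_{i(a)}}(s,b,a)$ is within $2\zeta$ of $\hat c(a)$, so $c\ge c_0$. There are three sources of error:

- Prop. 2 recovers $\tilde D(s,a,b)_+$ up to $7\kappa\zeta/c_0$.
- Replacing $c$ by $\hat c(a)$ costs at most $2\zeta\max U\le4\zeta/c_0$.
- By (7), $\tilde D(s,a,b)_+$ is within $2\kappa\zeta$ of $\tilde V(s)-\tilde Q(s,b)$.

Clipping at one cannot increase the error, so (8) holds.

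Along a default rollout from $s$, the expected sum of $r(s_h,b_h)+\tilde V(s_h)-\tilde Q(s_h,b_h)$ telescopes to $\tilde V(s)$. Hence, (7) and (8) give, at every state,
$$|V_{f^*}-\tilde V|\le H\iota\le u,\qquad e_{f^*}\le3H\iota\le u.\tag{9}$$

*The good event.* Let $Z_f=\{s:e_f(s)>3u\}$. Call $s$ *flat* if $|\mathcal A(s)|\ge2$ and $\mathrm{sp}^{\sigma_i}(s)<c_0$ for every $i$. An accurate inspection of a flat state raises an alarm, because $c_0+2\zeta\le\theta_0$. Consider three events in the idealized run:

1. All inspections are accurate.
2. All estimates of $\mu V_f$, of residuals and of mean returns are within $u$.
3. In each round $t$, if $Z$ is some $Z_f$ or the set of flat states, and $\pi_{f_t}$ visits $Z$ with probability more than $p/N_0$, then one of the $M$ episodes visits $Z$.

Conditioning on the past in each round, the third event fails with probability at most $T(|\mathcal F|+1)e^{-Mp/N_0}\le\delta'/3$.

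At most $TMH$ states are tested. By Hoeffding's inequality and a union bound, the second event fails with probability at most $\delta'/3$ if each estimate uses $O(H^2u^{-2}\log(TMHA|\mathcal F|/\delta'))$ default rollouts. The total number of inspections is then at most some polynomial $I_0$.

The first event fails with probability at most $\delta'/3$ if each $q_i(a)$ averages $O(\zeta^{-2}\log(I_0HmA/\delta'))$ rollouts of $\sigma_i$. These rollouts involve no inspections, so the sample count is polynomial. From now on, assume that all three events hold.

*A returned policy is good.* By (9), $f^*$ is never deactivated. If round $t$ returns, then
$$\mu V^{\pi_{f_t}}\ge\hat v_{f_t}-16Hu-u\ge\hat v_{f^*}-16Hu-u\ge\mu\tilde V-19Hu\ge\mu\tilde V-\theta/4.$$

*The call ends within $T$ rounds.* Consider a round that finishes without a return or an alarm, and write $f=f_t$. Telescoping gives
$$\sum_h\mathbb E^{\pi_f}[e_f(s_h)]=\mu V_f-\mu V^{\pi_f}>16Hu-2u\ge14Hu.$$
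Since $e_f\le2H$, and $e_f\le3u$ outside $Z_f$, some stage $h$ has $\mathbb P^{\pi_f}(s_h\in Z_f)\ge5u/H$.

If $|\mathcal A(s)|=1$, then $e_f(s)=0$. Thus every state of $Z_f$ has at least two menu actions. Every state of the $M$ episodes was inspected without an alarm, so flat states are visited with probability at most $p/N_0\le u/H$. It follows that, for some reference $i$, the set
$$Y_t=\{s\in\mathcal S_h\cap Z_{f_t}:\mathrm{sp}^{\sigma_i}(s)\ge c_0\}$$
is visited by $\pi_{f_t}$ with probability at least $4u/(H^2m)=2p$. Give the round the label $(h,i)$.

If $t<t'$, then $f_{t'}$ survived round $t$, so none of that round's episodes visited $Z_{f_{t'}}$. By the third event, $\pi_{f_t}$ visits $Y_{t'}$ with probability at most $p/N_0$.

Suppose that $N_0$ rounds share a label $(h,i)$. From each of their sets $Y_t$, remove the sets of the later rounds among them. The resulting sets are disjoint, and each is visited by its own policy with probability at least $p$. This contradicts Prop. 3 with $k=h$, $\sigma=\sigma_i$ and $\alpha=pc_0$. There are at most $H^2m$ labels, so a return or an alarm occurs within $T$ rounds. The real run coincides with the idealized run up to that point. ∎

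### C.3 Proof of Theorem 5

Suppose that every call to Plan behaves as in Prop. 4, and that every gap estimate in Line 3 is accurate. We bound the number of calls under this supposition, and then apply a union bound.

*Each stage holds fewer than $m$ ties.* An alarm compares two distinct menu actions, so $\|y(z)\|_{\Sigma_h^{-1}}>1$. Storing it at least doubles $\det\Sigma_h$. Since $\|y(z)\|_2\le2$, storing $m$ ties at one stage without an erasure would give $2^m\le(1+4mB^2/\theta^2)^d$. This contradicts (3).

*Each stage produces fewer than $m$ references.* Suppose that $\pi$ is added because of a tie $z$ at stage $h$, and that fewer than $m$ references were previously added because of this stage. Let
$$\Omega=\theta_0^2I+\sum_\sigma\omega_h^\sigma(\omega_h^\sigma)^\top,$$
where the sum is over those references.

Ties are erased whenever a reference is added, so $z$ was found with all current references present. Thus $|D^\sigma(z)|\le\theta_0+2\zeta$ for each of them, and (2) gives $|\langle y(z),\omega_h^\sigma\rangle|\le3\theta_0$. Therefore
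$$\|y(z)\|_\Omega\le\theta_0\sqrt{4+9m}\le4\sqrt m\,\theta_0=\theta/(3\kappa).$$
On the other hand, $|D^\pi(z)|\ge\theta/2$, so $|\langle y(z),\omega_h^\pi\rangle|\ge\theta/(2\kappa)-2\zeta\ge\theta/(3\kappa)$. By the Cauchy–Schwarz inequality, $\|\omega_h^\pi\|_{\Omega^{-1}}\ge1$. Adding $\pi$ therefore at least doubles $\det\Omega$. After $m$ additions we would have $2^m\le(1+mB^2/\theta_0^2)^d$, contradicting (3).

Hence $n<Hm$ throughout, as Prop. 4 requires. Line 2 is executed at most $(Hm)^2$ times, and each execution is followed by at most $Hm$ calls to Plan and at most $Hm$ gap estimates. With $O(\theta^{-2}\log(1/\delta'))$ rollouts, each gap estimate fails with probability at most $\delta'$. The probability that a first failure ever occurs is thus at most $2(Hm)^3\delta'=\delta$. Without a failure, the algorithm stops after polynomially many samples.

*The final menus lose little.* Consider the last pass through Lines 2–4. Let $z=(s,a,b)$ be a tie at stage $h$, and let $\pi$ be the policy computed for it. We have $\tilde V\ge V^\pi$ pointwise, and their difference has mean at most $\theta/4$ under $\frac12P_{s,a}+\frac12P_{s,b}$. Hence $|\tilde D(z)-D^\pi(z)|\le\theta/2$. At stage $H$ the two gaps are equal.

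No reference was added, so $|D^\pi(z)|\le3\theta/2$, and therefore $|\tilde D(z)|\le2\theta$. By (2), $|\langle y(z),\omega_h^{\tilde\pi}\rangle|\le5\theta$. Summing over the ties at stage $h$,
$$\|\omega_h^{\tilde\pi}\|_{\Sigma_h}^2\le\theta^2+25m\theta^2\le26m\theta^2.$$

At any $s\in\mathcal S_h$, every action $a$ is within $\Sigma_h^{-1}$-distance one of a menu action $a'$. By (2) and the Cauchy–Schwarz inequality,
$$\tilde Q(s,a)-\tilde V(s)\le\tilde D(s,a,a')\le\kappa\big(\sqrt{26m}\,\theta+2\zeta\big)\le6\kappa\sqrt m\,\theta=\frac{\varepsilon}{2H}.$$
Backward induction gives $V^*\le\tilde V+\varepsilon/2$. Line 4 returns a policy whose value is at least $\mu_0\tilde V-\theta/4\ge\mu_0V^*-\varepsilon$. ∎

## D Proof for Sec. 5

**Proof of Proposition 6.** Take a binary tree with $2^{h-1}$ states at stage $h$ and actions $\{0,1\}$. At stage $h$, action $0$ pays $r_h=3^{-h}/2$ and action $1$ pays nothing. One of the $2^H$ state-action pairs at stage $H$ is hidden and pays an additional $1/2$. Label the states of each stage by distinct multiples $t$ of $2^{-H}$ in $[0,1]$, and let
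$$x(s,0)=(1,t,t^2)/\sqrt3,\qquad x(s,1)=0.$$

Fix a mixed policy and a stage $h$. Exactly one state of this stage lies on the path to the hidden pair. Let $t_*$ be its label and $D_*\in[-1,1]$ its gap for the comparison $(s,0,1)$. Since $\sum_{h'>h}r_{h'}\le r_h/2$, every other state has a gap in $[r_h/2,3r_h/2]\subseteq[3^{-H}/4,1]$.

The quadratic $\varphi(t)=D_*+2\cdot4^H(t-t_*)^2$ equals $D_*$ at $t_*$ and lies in $[1,3\cdot4^H]$ at all other labels. At every state, it therefore equals the gap times a factor in $[1,12^{H+1}]=[1,\kappa]$. The critic $\varphi/\kappa$ satisfies (1) with $\zeta=0$, and its parameter has norm at most $\sqrt{87}\cdot4^H/\kappa\le1$.

The optimal value is at least $1/2$, and $\sum_hr_h<1/4$. A $1/8$-optimal policy must thus take the hidden pair with probability at least $1/4$. Any policy does this for at most four pairs.

Draw the hidden pair uniformly. Until it is queried, the algorithm behaves exactly as in the MDP with no additional reward. An algorithm that uses $q$ samples therefore succeeds with probability at most $(q+4)2^{-H}$. Success probability $1/2$ requires $q\ge2^{H-1}-4$, and $2^{H+1}\ge\kappa^{1/4}$ completes the proof. ∎
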